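\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\title{Near-Optimal Terminal Error Bounds for\\ Likelihood-Free Schr\"odinger--F\"ollmer Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, He, and Ouyang introduced two Schr\"odinger--F\"ollmer samplers for posteriors whose likelihood is accessible only by simulation.
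For the sampler that reuses one set of $M$ simulations, they proved Wasserstein convergence and left the rate open.
We bound its mean squared $W_2$ error with step $h$ by $h^{1+s}+M^{-1}h^{1-d/2}$ in dimension $d\ge2$, up to logarithms.
Here $s\in(0,1]$ measures the regularity of the posterior, which may be multimodal.
Balancing the two terms gives the $W_2$ rate $M^{-(1+s)/(d+2s)}$, and we show that no algorithm making $M$ adaptive simulator calls has a better rate for $s$-H\"older likelihoods.
For $d\ge3$, the sampler is therefore polynomially more accurate than importance resampling, which is its own limit as $h\downarrow0$.
The analysis covers scrambled nets and graded time grids.
For the sampler that draws $m$ new simulations per step, we remove a state-uniform error assumption.
Under a moment condition, we improve its rate from $\sqrt h+m^{-1/2}$ to $h+m^{-1}$ up to logarithms, and the order $m^{-1}$ is sharp.
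\end{abstract}

\section{Introduction}

In likelihood-free Bayesian inference, the target is a posterior
\begin{equation}
 \pi(z)=\frac{\pi_0(z)L(z)}{\mathcal Z},\qquad
 L(z)=\E_{\xi\mid z}[\psi(z,\xi)],\qquad z\in\R^d,
 \label{eq:posterior}
\end{equation}
in which $\xi$ is the output of a costly simulator run at the parameter $z$.
The basic question is how accurately $\pi$ can be sampled with a given number of simulator calls.

Ren, He, and Ouyang~\cite{RHO} approach this problem through Schr\"odinger--F\"ollmer sampling (SFS)~\cite{Huang}, estimating the drift from simulator outputs in two ways.
With $m$ new simulations per step, they bound the quadratic Wasserstein error $W_2$ by $O(\sqrt h+\sqrt{\Lambda_h/m})$ for a class of strongly log-concave targets~\cite[Theorem~IV.1]{RHO}.
Here $\Lambda_h$ comes from an assumed bound on the drift error that is uniform over states, and they observe that this assumption fails in their own Gaussian example.
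With one set of $M$ simulations reused throughout, they prove convergence when first $h\downarrow0$ and then $M\to\infty$, or along an unspecified sequence $h_M$~\cite[Theorem~IV.2]{RHO}.
They pose the problem of finding quantitative bounds under reuse, including for randomized quasi-Monte Carlo (RQMC) samples.

When the density ratio $f$ of $\pi$ to the standard Gaussian is computable, smooth, and bounded below, more is known for fresh samples.
Wang and Zhang~\cite{WZ1} obtain the $W_2$ rate $h+m^{-1/2}$, and Lin et~al.~\cite{LWZ} raise the order in $h$ with a Runge--Kutta scheme.
Wang and Zhang~\cite{WZ2} reach $h|\log h|+m^{-1}$ in total variation with an estimator that uses $\nabla f$.
Koike~\cite{Koike} proves first-order $W_2$ bounds from the martingale property of the exact drift.
To apply these to an estimated drift, one needs either its error along the numerical path or a Lipschitz bound for the estimator.
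A small error along the exact path is not enough in general~\cite{Zhou}.

For reused samples, the closest result is due to Sun~\cite{Sun}, who treats iid draws from the target and a regularized drift; see also Pooladian and Niles-Weed~\cite{PNW}.
Up to logarithms, Sun's bound on $\E W_2^2$ is $h^2+M^{-1/2}h^{-d/4}$ relative to a fixed regularized target, which optimizes to $M^{-4/(d+8)}$.
Relative to the original target, the rate is $M^{-1/(d+4)}$.
The hypotheses of~\cite{Sun} and ours are not nested, although the regularized targets of~\cite{Sun} satisfy our regularity assumption with $s=1$.
For $s=1$ and $d\ge2$, our rate for $\E W_2^2$ is $M^{-4/(d+2)}$, with no regularization.

The exponent $(1+s)/(d+2s)$ is familiar from Wasserstein density estimation~\cite{NWB}.
Oko et~al.~\cite{Oko} nearly attain it in $W_1$ with neural score estimators, and Zhang et~al.~\cite{ZYLL} prove near-minimax total variation bounds for a truncated kernel score.
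The importance-sampling measure itself has Wasserstein error of order $M^{-1/d}$~\cite{CG}.

We analyze the two samplers of~\cite{RHO} without modifying them. Logarithmic factors are omitted in the following summary.
\begin{itemize}
\item \textbf{Likelihood-free SFS.}
Theorem~\ref{thm:fresh} gives the $W_2$ rate $h^{(1+s)/2}+m^{-1}$ under a moment condition along the exact diffusion, and shows that $m^{-1}$ is sharp.
It needs neither gradients nor a positive lower bound on $f$.
\item \textbf{A terminal rate under sample reuse.}
Theorem~\ref{thm:reuse}, our main result, bounds the error of the conditional output law for every $M$ and $h$.
It allows random weights, RQMC samples, graded grids, and a time cutoff.
\item \textbf{Optimality in simulator calls.}
Theorem~\ref{thm:lower} gives a matching lower bound for all adaptive algorithms.
For $d\ge3$, it also shows that letting $h\downarrow0$ first is strictly suboptimal.
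\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:methods} fix the notation and recall the samplers.
Section~\ref{sec:theory} states the results, Section~\ref{sec:example} applies them to the Gaussian benchmark of~\cite{RHO}, and Section~\ref{sec:conclusion} discusses their limits.
The proofs are in Appendices~\ref{app:fresh} and~\ref{app:reuse}.

\section{Problem setting}
\label{sec:setting}

In \eqref{eq:posterior}, $\pi_0$ is a prior density, $\psi\ge0$ is computable, and $0<\mathcal Z<\infty$.
One simulator call produces one draw $\xi\sim p(\cdot\mid z)$.
In approximate Bayesian computation (ABC), $\psi$ is a kernel comparing $\xi$ with the data, and a bounded kernel can be scaled so that $\psi\le1$.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_d)$, let $\varphi=\varphi_1$, and put
\[
 f=\frac\pi\varphi,\qquad W(z,\xi)=\frac{\pi_0(z)\psi(z,\xi)}{\varphi(z)},
 \qquad\text{so that}\quad \E_{\xi\mid z}W(z,\xi)=\mathcal Zf(z).
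\]
We write $|\cdot|$ for the Euclidean norm, $\|U\|_2=(\E|U|^2)^{1/2}$, $\tau=1-t$, and $\bar d=\max\{d,2\}$.

\section{Likelihood-free SFS methods}
\label{sec:methods}

\subsection{The diffusion and its time discretization}

Set $H_t=f*\varphi_{1-t}$, $H_1=f$, and $b(x,t)=\nabla\log H_t(x)$.
The F\"ollmer process is $X_t=tX_1+\beta_t$, where $X_1\sim\pi$ and $\beta$ is an independent standard Brownian bridge.
We use the following standard facts~\cite{Lehec,Koike}.
The process is Markov.
For $t>0$, $X_t$ has density $p_t=\varphi_tH_t$, and the law of $X_{t+\delta}$ given $X_t=x$ is
\begin{equation}
 P_x(\mathrm dz)=\varphi_\delta(z-x)\frac{H_{t+\delta}(z)}{H_t(x)}\dd z .
 \label{eq:kernel}
\end{equation}
In the filtration of $X$, the process $B_t=X_t-\int_0^tb(X_u,u)\dd u$ is a Brownian motion, and $b(X_t,t)=\E[X_1-X_t\mid X_t]/\tau$ is a martingale on $[0,1)$.

For a grid $0=t_0<\dots<t_K=1$, write
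\[
 \tau_k=1-t_k,\qquad \Delta_k=t_{k+1}-t_k,\qquad h=\max_k\Delta_k,\qquad \tau_*=\tau_{K-1}.
\]
Thus $\tau_*$ is the length of the last step.
With $\Delta B_k=B_{t_{k+1}}-B_{t_k}$ and a drift estimator $\widehat b$, the sampler is
\begin{equation}
 Y_0=0,\qquad Y_{k+1}=Y_k+\Delta_k\widehat b(Y_k,t_k)+\Delta B_k .
 \label{eq:euler}
\end{equation}
The random inputs used by $\widehat b$ are independent of $X$.
Both estimators below are set to zero when their denominator vanishes.

\subsection{Likelihood-free SFS}

At the state $(x,t)$, draw new independent $G_1,\dots,G_m\sim\mathcal N(0,I_d)$, set $Z_i=x+\sqrt\tau G_i$, and simulate $\xi_i\sim p(\cdot\mid Z_i)$ independently.
The estimator is
\begin{equation}
 \widehat b_m(x,t)=\frac{\sum_iW(Z_i,\xi_i)G_i}{\sqrt\tau\sum_iW(Z_i,\xi_i)} .
 \label{eq:fresh}
\end{equation}

\subsection{Likelihood-free SFS with sample reuse}

Let $q$ be a density that is positive almost everywhere on $\{\pi>0\}$.
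Generate once a set $\mathcal B_M=\{(Z_i,\xi_i)\}_{i\le M}$ of pairs, each with law $q(z)\dd z\,p(\mathrm d\xi\mid z)$, and let $v_i=\pi_0(Z_i)\psi(Z_i,\xi_i)/q(Z_i)$.
Every step of every trajectory uses
\begin{equation}
 \widehat b_{M,q}(x,t)=\nabla_x\log\sum_{i=1}^M\frac{v_i}{\varphi(Z_i)}\varphi_{1-t}(Z_i-x).
 \label{eq:reuse}
\end{equation}
One can then draw from $\Law(Y_K\mid\mathcal B_M)$ indefinitely with no further simulator calls.
As $h\downarrow0$, this law tends in $W_2$ to the importance-resampling law $\nu_M=\sum_iv_i\delta_{Z_i}/\sum_iv_i$, provided $\sum_iv_i>0$~\cite[Theorem~IV.2(i)]{RHO}.

\section{Error and convergence analysis}
\label{sec:theory}

Both upper bounds use the same condition on the posterior.
It concerns only the exact drift.

\begin{assumption}
\label{ass:reg}
The posterior satisfies $\int e^{x\cdot z}\pi(z)\dd z<\infty$ for all $x$.
There are $s\in(0,1]$ and $A\ge1$ such that, for all $x\in\R^d$ and $t\in[0,1)$,
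\begin{equation}
 \nabla b(x,t)\preceq A\tau^{s/2-1}I_d,\qquad \E|b(X_t,t)|^2\le A\tau^{s-1}.
 \label{eq:reg}
\end{equation}
\end{assumption}

Lemma~\ref{lem:verify} shows that this holds when $f\propto e^{-V-U}$, where $V$ satisfies the curvature assumption of~\cite{RHO} and $U$ is bounded and $s$-H\"older.
The targets of~\cite[Theorem~IV.1]{RHO} are the case $U=0$, $s=1$, while a general $U$ allows several modes.
The assumption also holds with $s=1$ if $f$ and $\nabla f$ are Lipschitz and $\inf f>0$, since then $b$ and $\nabla b$ are bounded.

\subsection{Terminal error for likelihood-free SFS}

With $Z\sim\mathcal N(x,\tau I_d)$ and $\xi\sim p(\cdot\mid Z)$, define
\[
 \rho(x,t)=\frac{\E[W(Z,\xi)^2]}{(\E W(Z,\xi))^2}\in[1,\infty],\qquad
 \varepsilon_m=\sup_{0\le t<1}\Bigl\|\min\Bigl\{1,\frac{\rho(X_t,t)}m\Bigr\}\Bigr\|_2 .
\]

\begin{theorem}
\label{thm:fresh}
Let Assumption~\ref{ass:reg} hold, and use \eqref{eq:fresh} in \eqref{eq:euler} on any grid.

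\emph{(i) Upper bound.} For a constant $C=C(d,s,A)$,
\begin{equation}
 W_2(\Law(Y_K),\pi)\le C\log^2\Bigl(\frac{2Km}{\tau_*}\Bigr)\bigl(h^{(1+s)/2}+\varepsilon_m\bigr).
 \label{eq:freshbound}
\end{equation}
Here $\varepsilon_m\le m^{-1}\sup_t\|\rho(X_t,t)\|_2$.
If $\pi_0=\varphi$ and $\psi\le1$, then also $\varepsilon_m\le(m\mathcal Z)^{-1/2}$.

\emph{(ii) Sharpness.} There is a model with $s=A=1$ and $\rho\le e$ for which $W_2(\Law(Y_K),\pi)\ge1/m$ for every $m$ and every grid.
\end{theorem}

Suppose that $s=1$ and $\sup_t\|\rho(X_t,t)\|_2<\infty$.
Up to logarithms, accuracy $\epsilon$ then costs $Km=O(\epsilon^{-2})$ calls per output.
A bound of the form $\sqrt h+m^{-1/2}$ would require $\epsilon^{-4}$.

\subsection{Terminal error with sample reuse}

\begin{assumption}
\label{ass:bank}
There are constants $\Gamma_0,\Gamma_1,\gamma\ge1$ and $\vartheta>0$ such that:
\begin{enumerate}
\item[(a)] $\operatorname{Var}\bigl(M^{-1}\sum_ig(Z_i,\xi_i)\bigr)\le\Gamma_0\E[g(Z_1,\xi_1)^2]/M$ for every square-integrable $g$;
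\item[(b)] $\E[v_1^2\mid Z_1]\le\Gamma_1\mathcal Z\,\E[v_1\mid Z_1]$ almost surely, and $\int e^{\vartheta|z|^2}q(z)\dd z\le2$;
\item[(c)] $\tau_k\le\gamma\tau_{k+1}$ for $k\le K-2$.
\end{enumerate}
\end{assumption}

Independent pairs satisfy (a) with $\Gamma_0=1$.
Suppose instead that the pairs are generated from a scrambled net in base $2$, of dimension $S$ and quality parameter $u$.
Owen~\cite{Owen} proved that the variance for any square-integrable integrand is at most $2^u3^S$ times the Monte Carlo variance, so (a) holds with $\Gamma_0=2^u3^S$.

If $\psi\le1$ and $q\ge\alpha\pi_0$, the first part of (b) holds with $\Gamma_1=1/(\alpha\mathcal Z)$.
For a Gaussian prior, (b) thus covers the prior proposal and the defensive mixture of~\cite{RHO}, the latter conditionally on its fitting sample.
The grids $t_k=1-(1-k/K)^p$, $p\ge1$, satisfy (c) with $\gamma=2^p$.

\begin{theorem}
\label{thm:reuse}
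Let Assumptions~\ref{ass:reg} and~\ref{ass:bank} hold, and use \eqref{eq:reuse} in \eqref{eq:euler}.
Put $M_e=M/(\Gamma_0\Gamma_1)$ and $\ell=\log(2KM/\tau_*)$.
For a constant $C=C(d,s,A,\gamma,\vartheta)$,
\begin{equation}
 \E W_2^2\bigl(\Law(Y_K\mid\mathcal B_M),\pi\bigr)
 \le C\ell^2h^{1+s}
 +C\ell^{(d+9)/2}\min\Bigl\{\frac{\tau_*^{1-\bar d/2}}{M_e},\,M_e^{-2/\bar d}\Bigr\}.
 \label{eq:main}
\end{equation}
If the output is $Y_k$ with $k<K$, the same bound holds with the additional term $C(1-t_k)$.
\end{theorem}

By convexity, \eqref{eq:main} also bounds the unconditional error $W_2^2(\Law(Y_K),\pi)$.
Substituting $\tau_*=h=1/K$ gives an explicit rule for the step size.

\begin{corollary}
\label{cor:rate}
On the uniform grid with $K=\lceil M^{2/(\bar d+2s)}\rceil$ steps,
\[
 \Bigl(\E W_2^2\bigl(\Law(Y_K\mid\mathcal B_M),\pi\bigr)\Bigr)^{1/2}
 \le C(\log2M)^{(d+9)/4}\,M^{-(1+s)/(\bar d+2s)},
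\]
where $C$ now also depends on $\Gamma_0\Gamma_1$.
\end{corollary}

The difficulty is that the states depend on $\mathcal B_M$, and $\widehat b_{M,q}$ has no useful Lipschitz bound.
We couple $Y$ with $X$ until they separate by $\sqrt\tau$ or the sample set becomes locally inaccurate.
Until then, a martingale along the exact path controls the drift error on a whole ball containing $Y$.
Afterwards, a Lyapunov function shows that $Y$ moves only about $\sqrt\tau$ further.
The principle that late errors transport mass only a short distance appears in the $W_1$ analysis of Oko et~al.~\cite{Oko}.

\subsection{Lower bounds and the choice of time step}

For $s\in[0,1]$, let $\mathcal C_s$ be the following class of ABC models.
The prior is $\varphi$, the simulator returns $\xi\sim\mathrm{Bernoulli}(L(z))$, the weight is $\psi(z,\xi)=\xi$, and
\[
 \tfrac14\le L\le\tfrac34,\qquad |L(z)-L(z')|\le|z-z'|^s\quad(z\ne z').
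\]
An \emph{$M$-call algorithm} runs the simulator independently at $M$ parameters, which it may choose adaptively and at random.
It then returns a probability measure $\widehat\pi$.

\begin{theorem}
\label{thm:lower}
There is $c=c(d)>0$ such that the following hold for all $M\ge1$ and $s\in[0,1]$.

\emph{(i) All algorithms.} Every $M$-call algorithm satisfies
$\sup_{\mathcal C_s}\E W_1(\widehat\pi,\pi)\ge cM^{-(1+s)/(\bar d+2s)}$.

\emph{(ii) Resampling.} For every model in $\mathcal C_s$, every probability measure $\nu$ with at most $M$ support points satisfies $W_1(\nu,\pi)\ge cM^{-1/d}$.
\end{theorem}

For $s>0$, Corollary~\ref{cor:rate} applies uniformly over $\mathcal C_s$.
Indeed, take $V=0$ and $U=-\log L$ in Lemma~\ref{lem:verify}, and use iid samples from $q=\varphi$, for which $\Gamma_1=4$.
Since $W_1\le W_2$, SFS with sample reuse is minimax optimal on $\mathcal C_s$ up to logarithms.

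For $d\ge3$ and $s>0$, we have $(1+s)/(d+2s)>1/d$.
By part~(ii), refining the grid indefinitely at fixed $M$ therefore loses a power of $M$.
The case $s=0$ of part~(i) shows that this gain over resampling is impossible without some regularity.

\section{Analytic Gaussian ABC benchmark}
\label{sec:example}

The first example of~\cite{RHO} has $d=2$, $\pi_0=\varphi$, $\xi\sim\mathcal N(z,I_2/4)$, and $\psi=\exp(-2|\xi-y|^2)$ with $y=(2,-2)^\top$.
As noted there, neither terminal theorem of~\cite{RHO} covers the experiments on this model.

Here $L(z)\propto\exp(-|z-y|^2)$, so Assumption~\ref{ass:reg} holds with $s=1$.
Also $\E_{\xi\mid z}\psi^2\propto\exp(-\frac43|z-y|^2)$.
Convolving both functions with $\varphi_\tau$ gives
\[
 \rho(x,t)\le Ce^{a(\tau)|x-y|^2},\qquad a(\tau)=\frac1{1/2+\tau}-\frac1{3/4+2\tau}.
\]
The function $a$ is positive and strictly decreasing, with $a(0)=2/3$.
The vector $X_t$ is Gaussian with bounded mean and covariance $\varsigma(t)I_2$, where $\varsigma(t)=t-2t^2/3$.
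We have $\varsigma(t)\le3/8$, with equality only at $t=3/4$.
Hence $\max_{0\le t\le1}4a(1-t)\varsigma(t)<1$, which implies $\sup_t\E\rho(X_t,t)^2<\infty$.

Up to logarithms, Theorem~\ref{thm:fresh} thus gives the error $O(K^{-1}+m^{-1})$ for iid samples, on the uniform grid and on the cubic grid used in~\cite{RHO}.
Theorem~\ref{thm:reuse} gives $O(K^{-1}+M^{-1/2})$ for the prior and defensive proposals, with iid or scrambled Sobol' samples.

\section{Conclusion}
\label{sec:conclusion}

Under sample reuse, the time step acts as a smoothing parameter.
Choosing it as in Corollary~\ref{cor:rate} makes the sampler optimal in simulator calls on $\mathcal C_s$, up to logarithms.
With new samples at every step, the fluctuations of the drift estimator average out along the path, leaving an error of order $1/m$.

These are fixed-dimension results.
The constants depend on $d$ and exponentially on $A/s$, and the logarithmic powers are not optimized.
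We claim no optimality for classes of likelihoods smoother than Lipschitz, and we have not verified our assumptions for the queueing and Ohio examples of~\cite{RHO}.
The rate-free consistency theorem of~\cite{RHO} needs only a finite posterior second moment, so it applies to posteriors outside our assumptions.

\appendices
\section{Proofs for likelihood-free SFS}
\label{app:fresh}

In the proofs of the upper bounds, Assumption~\ref{ass:reg} is in force.
The constants $C$ and $c$ depend only on $(d,s,A)$, and in Appendix~\ref{app:reuse} also on $(\gamma,\vartheta)$.
Put $\alpha_k=\Delta_k/\tau_k\in(0,1]$.
We have $K^{-1}\le h$, and comparison with integrals gives
\begin{equation}
 \sum_{k<K}\Delta_k\tau_k^{a-1}\le\frac1a\quad(0<a\le1),\qquad
 \sum_{k<K}\alpha_k\le1+\log\frac1{\tau_*}.
 \label{eq:sums}
\end{equation}

\subsection{A stopped coupling}

The two lemmas of this subsection serve both samplers.

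\begin{lemma}
\label{lem:kernel}
Fix $x$ and $0\le t<t+\delta\le1$.
For $Z\sim P_x$ as in \eqref{eq:kernel}, let $\zeta=(Z-x-\delta b(x,t))/\sqrt\delta$ and $\Psi(\eta)=\log\E e^{\eta\cdot\zeta}$.
Then, with $y=x+\sqrt\delta\eta$,
\begin{equation}
 \Psi(\eta)=\frac{|\eta|^2}2+\log\frac{H_t(y)}{H_t(x)}-(y-x)\cdot b(x,t),\qquad
 \frac{\mathrm dP_y}{\mathrm dP_x}=e^{\eta\cdot\zeta-\Psi(\eta)}.
 \label{eq:tilt}
\end{equation}
Moreover, $0\le\Psi(\eta)\le A|\eta|^2$, $|\nabla\Psi(\eta)|\le2A|\eta|$, $\E\zeta=0$, $\E e^{c|\zeta|^2}\le2$, and
$-\tau^{-1}I_d\preceq\nabla b(x,t)\preceq A\tau^{-1}I_d$.
\end{lemma}

\begin{proof}
Both formulas follow from $H_t=H_{t+\delta}*\varphi_\delta$ and
\[
 \varphi_\delta(z-y)=\varphi_\delta(z-x)\exp\bigl(\eta\cdot(z-x)/\sqrt\delta-|\eta|^2/2\bigr).
\]
Hence $\Psi(0)=0$, $\E\zeta=\nabla\Psi(0)=0$, and $\nabla^2\Psi(\eta)=I_d+\delta\nabla b(y,t)\preceq2AI_d$.
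As a cumulant generating function, $\Psi$ is convex.
This gives the bounds on $\Psi$ and $\nabla\Psi$, and, with $\delta=\tau$, the lower bound on $\nabla b$.
The upper bound on $\nabla b$ follows from \eqref{eq:reg}.
Finally, integrating $\E e^{\eta\cdot\zeta}\le e^{A|\eta|^2}$ over $\eta\sim\mathcal N(0,2cI_d)$ gives $\E e^{c|\zeta|^2}\le(1-4cA)^{-d/2}\le2$ for small $c$.
\end{proof}

To describe typical exact paths, define
\[
 \Xi_k=\max\bigl\{|X_{t_k}|^2,\ \tau_k|b(X_{t_k},t_k)|^2,\ -\log H_{t_k}(X_{t_k})\bigr\},\qquad
 \Xi=\max_{k<K}\max\Bigl\{\Xi_k,\frac{|\Delta B_k|^2}{\Delta_k}\Bigr\}.
\]
Lemma~\ref{lem:kernel} with $(x,t,\delta)=(0,0,1)$, together with $|b(0,0)|^2\le A$, shows that $X_1$ is sub-Gaussian.
So are $X_t=tX_1+\beta_t$ and $(X_1-X_t)/\sqrt\tau=\sqrt\tau X_1-\beta_t/\sqrt\tau$, uniformly in $t$.
By conditional Jensen, the same is true of $\sqrt\tau\,b(X_t,t)$.
Also $\E[1/H_t(X_t)]=1$.
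A union bound yields $\Prob(\Xi>u)\le CKe^{-cu}$.
Thus there is $C_0=C_0(d,A)\ge2$ such that
\begin{equation}
 \Prob(\Xi>\lambda)+\E(\Xi-\lambda)_+\le K^{-2}\le h^2
 \qquad\text{whenever }\lambda\ge C_0\log(2K).
 \label{eq:typical}
\end{equation}

Let $\F_k$ be generated by $(X_u)_{u\le t_k}$ and the auxiliary inputs used before step $k$.
Write
\[
 e_k=Y_k-X_{t_k},\qquad u_k=\widehat b(Y_k,t_k)-b(Y_k,t_k),\qquad \bar u_k=\E[u_k\mid\F_k].
\]
The next lemma is a stopped version of the martingale argument in~\cite{Koike} and~\cite[Lemma~3.3]{Sun}.

\begin{lemma}
\label{lem:coupling}
Let $\sigma\le K$ be an $(\F_k)$-stopping time such that each $\one_{k<\sigma}u_k$ is square integrable.
For every $k\le K$,
\begin{equation}
 \|e_{k\wedge\sigma}\|_2\le C\Bigl[h^{(1+s)/2}+\sum_{i<K}\Delta_i\|\one_{i<\sigma}\bar u_i\|_2
 +\Bigl(\sum_{i<K}\Delta_i^2\|\one_{i<\sigma}(u_i-\bar u_i)\|_2^2\Bigr)^{1/2}\Bigr].
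 \label{eq:before}
\end{equation}
If $\lambda\ge C_0\log(2K)$, then, recalling that $\tau_K=0$,
\begin{equation}
 \E|e_k|^2\le3\E|e_{k\wedge\sigma}|^2+3\E\bigl[|Y_k-Y_\sigma|^2\one_{\sigma<k}\bigr]+C\lambda\E\tau_\sigma+Ch^2 .
 \label{eq:after}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R_k=\int_{t_k}^{t_{k+1}}[b(X_u,u)-b(X_{t_k},t_k)]\dd u$ and $I(u)=\E|b(X_u,u)|^2$.
By the martingale property, $I$ is nondecreasing, $\E[\mathcal R_k\mid\F_k]=0$, and
$\E|\mathcal R_k|^2\le h\int_{t_k}^{t_{k+1}}[I(u)-I(t_k)]\dd u$.
Therefore
\begin{equation}
 \sum_k\E|\mathcal R_k|^2\le h\int_0^1\bigl[I(u)-I((u-h)_+)\bigr]\dd u
 \le h\int_{1-h}^1I(u)\dd u\le\frac Ash^{1+s}.
 \label{eq:residual}
\end{equation}
By Lemma~\ref{lem:kernel}, the map $T_k(x)=x+\Delta_kb(x,t_k)$ has a positive semidefinite Jacobian.
By \eqref{eq:reg}, it is Lipschitz with constant $L_k=1+A\Delta_k\tau_k^{s/2-1}$, and $\prod_kL_k\le e^{2A/s}$ by \eqref{eq:sums}.
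On $\{k<\sigma\}$,
\[
 e_{k+1}=\bigl[T_k(Y_k)-T_k(X_{t_k})+\Delta_k\bar u_k\bigr]+\bigl[\Delta_k(u_k-\bar u_k)-\mathcal R_k\bigr].
\]
The first bracket is $\F_k$-measurable, and the second is conditionally centered.
Set
\[
 x_k=\|e_{k\wedge\sigma}\|_2,\qquad y_k=\Delta_k\|\one_{k<\sigma}\bar u_k\|_2,\qquad
 z_k=\Delta_k\|\one_{k<\sigma}(u_k-\bar u_k)\|_2+\|\mathcal R_k\|_2 .
\]
Then $x_{k+1}^2\le(L_kx_k+y_k)^2+z_k^2$.
Induction and the triangle inequality in $\R^2$ give
\[
 x_k\le\Bigl(\prod_{i<k}L_i\Bigr)\Bigl[\sum_{i<k}y_i+\Bigl(\sum_{i<k}z_i^2\Bigr)^{1/2}\Bigr],
\]
and \eqref{eq:before} follows from \eqref{eq:residual}.

On $\{\sigma<k\}$, we have $e_k=e_\sigma+(Y_k-Y_\sigma)-(X_{t_k}-X_{t_\sigma})$.
On this event, Lemma~\ref{lem:kernel} with $\delta=t_k-t_\sigma\le\tau_\sigma$ gives
\[
 \E[|X_{t_k}-X_{t_\sigma}|^2\mid\F_\sigma]\le\tau_\sigma\Xi_\sigma+C\tau_\sigma\le C\lambda\tau_\sigma+(\Xi-\lambda)_+ .
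\]
Together with \eqref{eq:typical}, this gives \eqref{eq:after}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fresh}}

Set $\lambda=C_0\log(2Km/\tau_*)$ and $r=4A\sqrt\lambda$, enlarging $C_0$ as needed for the tail bounds below.
We first bound the drift error near a typical state.
The ratio estimate in the proof is a vector form of~\cite[Theorem~2.1]{Agapiou}.

\begin{lemma}
\label{lem:snis}
Suppose that $\tau|b(x,t)|^2\le\lambda$ and $|y-x|\le\sqrt\tau/r$.
Let $u=\widehat b_m(y,t)-b(y,t)$ and $\varrho=\min\{1,\rho(x,t)/m\}$.
Then
\[
 \sqrt\tau\,|\E u|\le C(r\varrho+h),\qquad \tau\E|u|^2\le C(r^2\varrho+h^2).
\]
\end{lemma}

\begin{proof}
Let $(G,W)$ denote one Gaussian input and its weight at the state $y$, and put $g=\sqrt\tau\,b(y,t)$.
By Lemma~\ref{lem:kernel}, $|g|\le\sqrt\lambda+A/r\le r/2$.
Under the law reweighted by $W/\E W$, the vector $G$ is distributed as $g+\zeta$, where $\zeta$ is the variable of Lemma~\ref{lem:kernel} at $y$ with $\delta=\tau$.

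Truncate the weight to $W'=W\one_{|G|\le r}$, and let $g'=\E[W'G]/\E W'$.
Let $\widehat g=\sqrt\tau\,\widehat b_m(y,t)$, and let $\widehat g'$ be the same estimator with the truncated weights.
The two estimators agree if all $|G_i|\le r$, and each is bounded by $\max_i|G_i|$.
Since $\zeta$ is centered and sub-Gaussian, for large $C_0$ we have
\begin{equation}
 \begin{gathered}
 \frac{\E W'}{\E W}\ge\Prob(|\zeta|\le r/2)\ge\frac12,\qquad
 |g'-g|\le2\E[|\zeta|\one_{|\zeta|>r/2}]\le h,\\
 \E|\widehat g-\widehat g'|^2\le4m\E[|G|^2\one_{|G|>r}]\le h^2 .
 \end{gathered}
 \label{eq:trunc}
\end{equation}

If $|z-y|\le r\sqrt\tau$, then $|z-x|^2-|z-y|^2\le3\tau$, so $\varphi_\tau(z-y)\le e^{3/2}\varphi_\tau(z-x)$.
The inequality $\Psi\ge0$ in \eqref{eq:tilt} gives $H_t(y)\ge e^{-1}H_t(x)$.
Since $\E W=\mathcal ZH_t(y)$, the normalized weight $w=W'/\E W'$ satisfies $\E w^2\le C\rho(x,t)$.

Put $S=m^{-1}\sum_iw_i$, $T=m^{-1}\sum_iw_i(G_i-g')$, and $E=\widehat g'-g'$.
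Then $|E|\le2r$, $\E T=0$, and $SE=T$, including when $S=0$.
Thus $E=T+(1-S)E$.
Since $\E|T|^2\le4r^2\E w^2/m$ and $\E(1-S)^2\le\E w^2/m$,
\[
 \E|E|^2\le\frac{16r^2\E w^2}m,\qquad |\E E|\le\|1-S\|_2\|E\|_2\le\frac{4r\E w^2}m .
\]
The lemma follows from these bounds, $|E|\le2r$, and \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
(i) Let $\sigma$ be the first $k<K$ with $|e_k|>\sqrt{\tau_k}/r$ or $\Xi_k>\lambda$, and let $\sigma=K$ if there is none.
On $\{k<\sigma\}$, Lemma~\ref{lem:snis} applies conditionally on $\F_k$ with $x=X_{t_k}$ and $y=Y_k$.
By \eqref{eq:before} and \eqref{eq:sums},
\[
 \max_k\E|e_{k\wedge\sigma}|^2
 \le C\bigl[h^{1+s}+(r\varepsilon_m+h)^2+h\lambda(r^2\varepsilon_m+h^2)\bigr]
 \le C\lambda^2(h^{1+s}+\varepsilon_m^2).
\]
The definition of $\sigma$ and \eqref{eq:typical} then give
\[
 \E\tau_\sigma\le r^2\E|e_\sigma|^2+h^2\le C\lambda^3(h^{1+s}+\varepsilon_m^2).
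\]
At every state, $\sqrt\tau|\widehat b_m|\le\max_i|G_i|$, and $\E\max_i|G_i|^2\le C\lambda$.
Since $\sum_{i\ge\sigma}\Delta_i\tau_i^{-1/2}\le2\sqrt{\tau_\sigma}$, Minkowski's inequality gives $\E[|Y_K-Y_\sigma|^2\mid\F_\sigma]\le C\lambda\tau_\sigma$.
Now \eqref{eq:after} yields $\E|e_K|^2\le C\lambda^4(h^{1+s}+\varepsilon_m^2)$, which implies \eqref{eq:freshbound}.

The first bound on $\varepsilon_m$ is immediate.
If $\pi_0=\varphi$ and $\psi\le1$, then $W^2\le W$, so $\rho(x,t)\le1/(\mathcal ZH_t(x))$.
The second bound follows from $\min\{1,a\}^2\le a$ and $\E[1/H_t(X_t)]=1$.

(ii) Take $\pi_0=\varphi$ and $\psi(z,\xi)=e^{\mathbf n\cdot z}$ for a unit vector $\mathbf n$.
Then $\pi=\mathcal N(\mathbf n,I_d)$, $b\equiv\mathbf n$, and $\rho=e^\tau$.
The normalized weights $w_i=e^{\sqrt\tau\,\mathbf n\cdot G_i}/\sum_je^{\sqrt\tau\,\mathbf n\cdot G_j}$ do not depend on the state.
Gaussian integration by parts gives
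\[
 \E[\mathbf n\cdot\widehat b_m]=\sum_i\E[w_i(1-w_i)]=1-\E\sum_iw_i^2\le1-\frac1m .
\]
Hence $\mathbf n\cdot\E Y_K\le1-1/m$, and $W_2$ is at least the distance between the means.
\end{proof}

\subsection{Verifying the regularity condition}

One-sided bounds for H\"older perturbations of strongly log-concave laws are known; see the account of St\'ephanovitch's results in~\cite[Section~3]{Koike}.
We include a short proof of the version we need.

\begin{lemma}
\label{lem:verify}
Let $f\propto e^{-V-U}$, where $V\in C^2$ satisfies $-\kappa I_d\preceq\nabla^2V\preceq\kappa_+I_d$ with $0\le\kappa<1$, and $U$ is bounded and $s$-H\"older with $s\in(0,1]$.
Then Assumption~\ref{ass:reg} holds, with $A$ depending only on $d$, $\kappa$, $\kappa_+$, $|\nabla V(0)|$, and the supremum and H\"older norms of $U$.
\end{lemma}

\begin{proof}
Constants in this proof depend on the listed quantities.
The posterior is a bounded perturbation of a strongly log-concave law, so it has Gaussian tails and $\E_\pi|\nabla V|^2\le C$.

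Let $\mu\propto f(z)\varphi_\tau(z-x)\dd z$, let $\mu^\circ$ be the same law with $U$ replaced by $0$, and let $\bar z$ and $\bar z^\circ$ be their means.
Then $b=(\bar z-x)/\tau$ and $\nabla b=\tau^{-2}\Cov(\mu)-\tau^{-1}I_d$.
The law $\mu^\circ$ is $(\tau^{-1}-\kappa)$-strongly log-concave.
By the Brascamp--Lieb inequality, its Poincar\'e constant is at most $\tau/(1-\kappa\tau)$.
Hence $\Cov(\mu^\circ)\preceq\tau(1-\kappa\tau)^{-1}I_d$ and $\E_{\mu^\circ}|Z-\bar z^\circ|^4\le C\tau^2$.

The density $\mathrm d\mu/\mathrm d\mu^\circ=e^{-U}/\E_{\mu^\circ}e^{-U}$ is bounded below, and it differs from $1$ by at most $C(|z-\bar z^\circ|^s+\tau^{s/2})$.
Consequently,
\[
 |\bar z-\bar z^\circ|\le C\tau^{(1+s)/2},\qquad
 \Cov(\mu)\preceq\E_\mu[(Z-\bar z^\circ)(Z-\bar z^\circ)^\top]\preceq\Cov(\mu^\circ)+C\tau^{1+s/2}I_d .
\]
The second estimate gives the first condition in \eqref{eq:reg}.
Integration by parts gives $(\bar z^\circ-x)/\tau=-\E_{\mu^\circ}\nabla V$, so $|b(x,t)|^2\le C\E_\mu|\nabla V|^2+C\tau^{s-1}$.
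Since $\mu$ is the law of $X_1$ given $X_t=x$, averaging over $X_t$ gives the second condition.
\end{proof}

\section{Proofs for likelihood-free SFS with sample reuse}
\label{app:reuse}

\subsection{Proof of Theorem~\ref{thm:reuse}}

We first treat a deterministic nonzero measure $\widehat\nu=\sum_ia_i\delta_{z_i}$ with finitely many nodes, where $a_i>0$ and $|z_i|\le R$.
It need not have mass one.
Define
\[
 c_i=\frac{a_i}{\varphi(z_i)},\qquad \widehat H_t(x)=\sum_ic_i\varphi_{1-t}(z_i-x),\qquad
 F_t=\frac{\widehat H_t}{H_t},\qquad \omega(x)=(1+|x|)^{-d-1}.
\]
Run \eqref{eq:euler} with $\widehat b=\nabla\log\widehat H_t$, so that $\widehat b-b=\nabla F_t/F_t$.
Lemma~\ref{lem:local} controls this error on a ball, Lemma~\ref{lem:lyap} controls the motion after the coupling stops, and Lemma~\ref{lem:fixed} combines them.

\begin{lemma}
\label{lem:local}
Let $\lambda\ge1$, $\tau/2\le\delta<\tau$, and $\max\{|x|^2,\tau|b(x,t)|^2\}\le\lambda$.
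There is $C_1=C_1(d,A)\ge1$ such that, whenever $|y-x|\le\sqrt\tau$,
\[
 |F_t(y)-1|^2+\tau|\nabla F_t(y)|^2\le C_1\lambda^{(d+1)/2}\int\omega\,(F_{t+\delta}-1)^2\dd P_x .
\]
\end{lemma}

\begin{proof}
Since $\widehat H_t=\widehat H_{t+\delta}*\varphi_\delta$, we have $F_t(y)=\int F_{t+\delta}\dd P_y$.
Write $y=x+\sqrt\delta\eta$, where $|\eta|\le\sqrt2$, and let $Z\sim P_x$.
By \eqref{eq:tilt},
\begin{align*}
 F_t(y)-1&=\E\bigl[(F_{t+\delta}(Z)-1)\,e^{\eta\cdot\zeta-\Psi(\eta)}\bigr],\\
 \sqrt\delta\,\nabla F_t(y)&=\E\bigl[(F_{t+\delta}(Z)-1)(\zeta-\nabla\Psi(\eta))\,e^{\eta\cdot\zeta-\Psi(\eta)}\bigr].
\end{align*}
Differentiation is permitted because $P_x$ and $F_{t+\delta}P_x$ have Gaussian tails.
By Lemma~\ref{lem:kernel}, both expressions are bounded in norm by $C\E[|F_{t+\delta}(Z)-1|e^{2|\zeta|}]$.
Since $|Z|\le2\sqrt\lambda+|\zeta|$, we have $\E[e^{4|\zeta|}/\omega(Z)]\le C\lambda^{(d+1)/2}$.
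The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $\bar c_i=c_i/\sum_jc_j$.
For $\tau\ge0$, define
\begin{equation}
 D(x,\tau)=\min_w\Bigl\{\sum_iw_i|z_i-x|^2+2\tau\KL(w\|\bar c)\Bigr\}\ge0,
 \label{eq:D}
\end{equation}
where $w$ ranges over probability vectors.
For $\tau>0$, the Gibbs variational principle shows that the minimizer is $w_i\propto c_i\varphi_\tau(z_i-x)$ and that
\begin{equation}
 D(x,\tau)=-2\tau\log\sum_i\bar c_ie^{-|z_i-x|^2/(2\tau)} .
 \label{eq:gibbs}
\end{equation}
The next lemma adapts the expectation--maximization view of Gaussian mean shift~\cite{CP} to noisy steps and a shrinking bandwidth.

\begin{lemma}
\label{lem:lyap}
Let $D_k=D(Y_k,\tau_k)$.
Then $D_{k+1}\le2D_k+2|\Delta B_k|^2$.
For every stopping time $\sigma$ and every $k\le K$, on $\{\sigma<k\}$,
\[
 \E[|Y_k-Y_\sigma|^2\mid\F_\sigma]\le C\log(2/\tau_*)\,(D_\sigma+\tau_\sigma).
\]
\end{lemma}

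\begin{proof}
Let $w$ be the minimizer for $D_k$, and put $\bar z=\sum_iw_iz_i$ and $g_k=\bar z-Y_k$.
The update \eqref{eq:euler} reads $Y_{k+1}=Y_k+\alpha_kg_k+\Delta B_k$.
For every $x$,
\[
 \sum_iw_i|z_i-x|^2=\sum_iw_i|z_i-\bar z|^2+|\bar z-x|^2 .
\]
In particular, $|g_k|^2\le D_k$.
Using the same $w$ in the definition of $D_{k+1}$, and $\tau_{k+1}\le\tau_k$, we obtain
\[
 D_{k+1}\le D_k-|g_k|^2+|(1-\alpha_k)g_k-\Delta B_k|^2 .
\]
This implies the first claim.
Since $1-(1-\alpha_k)^2\ge\alpha_k$, it also gives
$\E[D_{k+1}\mid\F_k]\le D_k-\alpha_k|g_k|^2+d\Delta_k$.
Summing from $\sigma$ and using $D_K\ge0$,
\[
 \E\Bigl[\sum_{\sigma\le i<K}\alpha_i|g_i|^2\Bigm|\F_\sigma\Bigr]\le D_\sigma+d\tau_\sigma .
\]
Finally, $Y_k-Y_\sigma=\sum_{\sigma\le i<k}\alpha_ig_i+B_{t_k}-B_{t_\sigma}$.
The second claim follows from $|\sum\alpha_ig_i|^2\le(\sum\alpha_i)\sum\alpha_i|g_i|^2$ and \eqref{eq:sums}.
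\end{proof}

Let $J=\lfloor\log_2(1/\tau_*)\rfloor$ and $r_j=1-2^{-j-2}$.
We measure the accuracy of $\widehat\nu$ at dyadic scales by
\begin{equation}
 \mathcal E_j=\int\omega\,(F_{r_j}-1)^2\,p_{r_j}\dd x,\qquad
 \mathcal S=\sum_{j=0}^J2^{-j}\min\{1,\mathcal E_j\}.
 \label{eq:S}
\end{equation}

\begin{lemma}
\label{lem:fixed}
Let the grid satisfy Assumption~\ref{ass:bank}(c), and put $\lambda=C_0[R^2+\log(2K/\tau_*)]$.
Then
\[
 \max_{k\le K}\E|e_k|^2\le C\lambda^2h^{1+s}+C\lambda^{(d+7)/2}\mathcal S .
\]
\end{lemma}

\begin{proof}
The blocks $I_j=\{k<K:2^{-j-1}<\tau_k\le2^{-j}\}$, $0\le j\le J$, partition the steps.
For $k\in I_j$, we have $\tau_k/2\le r_j-t_k<\tau_k$, and we set
\[
 N_k=C_1\lambda^{(d+1)/2}\,\E\bigl[\omega(X_{r_j})(F_{r_j}(X_{r_j})-1)^2\mid\F_k\bigr].
\]
If $\mathcal E_j<\infty$, then $(N_k)_{k\in I_j}$ is a nonnegative martingale with mean $C_1\lambda^{(d+1)/2}\mathcal E_j$.
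By Doob's inequality,
\begin{equation}
 \Prob\bigl(N_k>\tfrac14\text{ for some }k\in I_j\bigr)\le C\lambda^{(d+1)/2}\min\{1,\mathcal E_j\},
 \label{eq:doob}
\end{equation}
and this is trivial if $\mathcal E_j=\infty$.
Let $\sigma$ be the first $k<K$ at which
\[
 |e_k|^2>\tau_k,\qquad\text{or}\qquad N_k>\tfrac14,\qquad\text{or}\qquad\Xi_k>\lambda,
\]
and let $\sigma=K$ if there is none.

We first bound the error up to $\sigma$.
For $k<\sigma$, Lemma~\ref{lem:local} shows that $\frac12\le F_{t_k}\le\frac32$ on the ball of radius $\sqrt{\tau_k}$ about $X_{t_k}$.
This ball contains $Y_k$, so the lemma also gives $\tau_k|u_k|^2\le4N_k\le1$.
Hence, for $k\in I_j$,
\[
 \|\one_{k<\sigma}u_k\|_2^2\le C2^j\lambda^{(d+1)/2}\min\{1,\mathcal E_j\}.
\]
Here $u_k=\bar u_k$, $\sum_{k\in I_j}\Delta_k\le2^{-j}$, and $J+1\le C\lambda$.
By \eqref{eq:before} and the Cauchy--Schwarz inequality over $j$,
\begin{equation}
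 \max_k\E|e_{k\wedge\sigma}|^2\le C\bigl(h^{1+s}+\lambda^{(d+3)/2}\mathcal S\bigr).
 \label{eq:r1}
\end{equation}
Considering the three causes of stopping in turn, and using \eqref{eq:r1}, \eqref{eq:doob}, and \eqref{eq:typical}, we get
\begin{equation}
 \E\tau_\sigma\le\E|e_\sigma|^2+C\lambda^{(d+1)/2}\mathcal S+h^2
 \le C\bigl(h^{1+s}+\lambda^{(d+3)/2}\mathcal S\bigr).
 \label{eq:r2}
\end{equation}

Next we bound $D_\sigma$.
Let $k<\sigma$.
Then $\widehat H_{t_k}(X_{t_k})\ge e^{-\lambda}/2$.
Since $\sigma>0$, we also have $\sum_ia_i=F_0(0)\le3/2$, so $\sum_ic_i\le\frac32e^{R^2/2}/\varphi(0)$.
The sum in \eqref{eq:gibbs} equals $\tau^{d/2}\widehat H_t(x)/(\varphi(0)\sum_ic_i)$.
Therefore
\[
 D(X_{t_k},\tau_k)\le\tau_k\bigl[R^2+d\log(1/\tau_k)+2\lambda+2\log3\bigr]\le C\lambda\tau_k .
\]
By \eqref{eq:D}, $D_k\le2D(X_{t_k},\tau_k)+2|e_k|^2\le C\lambda\tau_k$.
If $1\le\sigma<K$, apply this with $k=\sigma-1$.
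The first claim of Lemma~\ref{lem:lyap} and $\Delta_{\sigma-1}\le\tau_{\sigma-1}\le\gamma\tau_\sigma$ give
\[
 D_\sigma\le2D_{\sigma-1}+2\Delta_{\sigma-1}\Xi\le C\lambda\tau_\sigma+2(\Xi-\lambda)_+ .
\]
The final bound also holds if $\sigma=0$, because taking $w=\bar c$ in \eqref{eq:D} gives $D_0\le R^2$.
The second claim of Lemma~\ref{lem:lyap} and \eqref{eq:typical} now yield
\[
 \E\bigl[|Y_k-Y_\sigma|^2\one_{\sigma<k}\bigr]\le C\lambda^2\E\tau_\sigma+C\lambda h^2 .
\]
Inserting this, \eqref{eq:r1}, and \eqref{eq:r2} into \eqref{eq:after} proves the lemma.
\end{proof}

It remains to average over the sample set.

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Take $\widehat\nu=(M\mathcal Z)^{-1}\sum_iv_i\delta_{Z_i}$, omitting the nodes of weight zero.
Its drift is \eqref{eq:reuse}.
For $0<t<1$, the identity $\varphi_t(x)\varphi_\tau(z-x)=\varphi(z)\varphi_{t\tau}(x-tz)$ gives
\[
 p_t(x)=\int\varphi_{t\tau}(x-tz)\pi(z)\dd z,\qquad
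 F_t(x)p_t(x)=\frac1{M\mathcal Z}\sum_iv_i\varphi_{t\tau}(x-tZ_i).
\]
The second quantity is an unbiased estimator of the first.
By Assumption~\ref{ass:bank}(a) and~(b), its variance is at most
\[
 \frac1{M_e}\int\varphi_{t\tau}(x-tz)^2\pi(z)\dd z\le\frac{(t\tau)^{-d/2}}{M_e}\,p_t(x).
\]
Since $r_j\ge3/4$ and $\omega$ is integrable, $\E\mathcal E_j\le C2^{jd/2}/M_e$.
Using $2^j\le1/\tau_*$ and $\min\{1,a\}\le a^{2/\bar d}$, we obtain
\begin{equation}
 \E\mathcal S\le C\sum_{j=0}^J2^{-j}\min\Bigl\{1,\frac{2^{j\bar d/2}}{M_e}\Bigr\}
 \le C\ell\min\Bigl\{\frac{\tau_*^{1-\bar d/2}}{M_e},\,M_e^{-2/\bar d}\Bigr\}.
 \label{eq:ES}
\end{equation}

Let $R_M=\max_i|Z_i|$ and $R^2=C_2\ell$.
For large $C_2=C_2(\vartheta)$,
\begin{equation}
 \E[(1+R_M^2)\one_{R_M>R}]\le M\E[(1+|Z_1|^2)\one_{|Z_1|>R}]\le h^2 .
 \label{eq:far}
\end{equation}
On $\{R_M\le R,\ \widehat\nu\ne0\}$, apply Lemma~\ref{lem:fixed} conditionally on $\mathcal B_M$, with $\lambda\le C\ell$.
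Its conclusion also holds when $\widehat\nu=0$.
In that case $Y_k=B_{t_k}$, so the mean squared error is at most $C$, while $\mathcal S\ge\int\omega p_{3/4}\ge c$.

On $\{R_M>R\}$, a crude bound suffices.
If $\widehat\nu\ne0$, each update has the form $Y_{k+1}=(1-\alpha_k)Y_k+\alpha_k\bar z+\Delta B_k$ with $|\bar z|\le R_M$.
Thus $Y_k$ is a vector of norm at most $R_M$ plus a sum of Brownian increments with deterministic coefficients in $[0,1]$.
This is also true if $\widehat\nu=0$.
Hence $\E[|e_k|^2\mid\mathcal B_M]\le C(1+R_M^2)$, and this event contributes at most $Ch^2$ by \eqref{eq:far}.

Together with \eqref{eq:ES}, these estimates bound $\E|e_k|^2$ by the right side of \eqref{eq:main} for every $k$.
Since $X$ is independent of $\mathcal B_M$, the pair $(Y_k,X_1)$ is, conditionally on $\mathcal B_M$, a coupling of $\Law(Y_k\mid\mathcal B_M)$ and $\pi$.
Taking $k=K$ gives \eqref{eq:main}.
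For $k<K$, use in addition $\E|X_1-X_{t_k}|^2\le C\tau_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method with mean-zero bumps, as in Wasserstein density estimation~\cite{NWB}.
Adaptivity is handled by the chain rule for relative entropy.

\begin{proof}
Constants here depend only on $d$.

(i) Fix a nonzero smooth function $g$ with compact support in $(0,1)^d$ such that $\int g=0$, $|g|\le1$, and $|\nabla g|\le1$.
Divide $[0,1]^d$ into $n^d$ cubes of side $1/n$ with lower corners $z_j$, and put $g_j(z)=g(n(z-z_j))$.
For $\theta\in\{-1,1\}^{n^d}$ and a small constant $c_0$, define
\[
 L_\theta=\frac12+\frac a\varphi\sum_j\theta_jg_j,\qquad
 a=c_0\min\bigl\{n^{-s},(n^d/M)^{1/2}\bigr\}.
\]
We have $|L_\theta-\frac12|\le Ca$ and
\[
 |L_\theta(z)-L_\theta(z')|\le Ca\min\{1,n|z-z'|\}\le Can^s|z-z'|^s .
\]
So the model belongs to $\mathcal C_s$ if $c_0$ is small.
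Its normalizing constant is $1/2$, and its posterior is $\pi_\theta=\varphi+2a\sum_j\theta_jg_j$.

Let $\widehat\theta_j\in\{-1,1\}$ be the sign of $\int g_j\dd\widehat\pi-\int g_j\varphi$, with ties resolved as $+1$.
The function $n^{-1}\sum_j\pm g_j$ is $1$-Lipschitz for every choice of signs, and $\int g_j(\pi_\theta-\varphi)=2a\theta_jn^{-d}\int g^2$.
Therefore
\begin{equation}
 W_1(\widehat\pi,\pi_\theta)\ge\frac1n\sum_j\Bigl|\int g_j\dd(\widehat\pi-\pi_\theta)\Bigr|
 \ge\frac{ca}{n}\cdot\frac1{n^d}\sum_j\one_{\widehat\theta_j\ne\theta_j}.
 \label{eq:assouad}
\end{equation}

Let $\Prob_\theta$ be the joint law of the algorithm's randomness, queries, and responses.
Let $\theta^j$ be $\theta$ with its $j$th sign reversed, and let $M_j$ count the queries in cube $j$.
The response laws under $\theta$ and $\theta^j$ agree outside this cube.
Inside it, their relative entropy is at most $Ca^2$, because both Bernoulli means lie in $[\frac14,\frac34]$.
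The chain rule gives $\KL(\Prob_\theta\|\Prob_{\theta^j})\le Ca^2\E_\theta M_j$.

Since $\sum_jM_j\le M$, the inequalities of Pinsker and Jensen bound the average of $\mathrm{TV}(\Prob_\theta,\Prob_{\theta^j})$ over $(\theta,j)$ by $Ca(M/n^d)^{1/2}$.
This is at most $1/2$ for small $c_0$.
Pairing $\theta$ with $\theta^j$ shows that the average of $\Prob_\theta(\widehat\theta_j\ne\theta_j)$ is at least $1/4$.
By \eqref{eq:assouad}, some $\theta$ satisfies $\E_\theta W_1(\widehat\pi,\pi_\theta)\ge ca/n$.
To conclude, take $n=\lceil M^{1/(d+2s)}\rceil$ if $d\ge2$, and $n=1$ if $d=1$.

(ii) Every posterior in the class has density at most $3$.
For small $c$, the union of $M$ balls of radius $2cM^{-1/d}$ therefore has posterior mass at most $1/2$.
In any coupling of $\pi$ and $\nu$, at least half of the mass moves a distance of at least $2cM^{-1/d}$.
\end{proof}

\end{document}
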